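# On real frequencies and uniqueness of best least squares cosine sums, with application to Bessel functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares approximation of equidistant samples of an even, band-limited, positive definite function by cosine sums with arbitrary complex parameters. If the minimal error is below an explicit threshold, then every best approximation has distinct real frequencies inside the band and positive coefficients. If the spectral density is log-concave and the error is below a second threshold, then the best approximation is unique and can be recognized by a sign condition on its residual. To verify the thresholds, we show that rational interpolation of suitable DCT data is a Gaussian quadrature. For $J_\nu(t)/t^\nu$, sampled at $N>2M$ points of $[0,B]$ with $B<\pi N$, any length $M\ge \frac{B}{2\pi}+C_\nu\log^2N$ guarantees real frequencies if $\nu>-\frac12$ and uniqueness if $\nu\ge\frac12$. A weaker result is obtained for spectral densities that change sign.

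## 1 Introduction

The functions studied in this paper are given by

$$f(t)=\int_I\cos\Big(\frac{\theta t}{h}\Big)\,d\mu(\theta),\qquad I=[-\alpha,\alpha],\quad 0<\alpha=h\Omega<\pi. \tag{1.1}$$

Here $h$ is the step size, $\Omega$ is the bandwidth, and $\mu$ is a finite even measure with infinite support, which is positive unless stated otherwise. We approximate $f$ by cosine sums

$$g(t)=\sum_{j=1}^M\gamma_j\cos(\phi_jt),\qquad \gamma_j,\phi_j\in\mathbb C, \tag{1.2}$$

at the points $t_k=\frac{h(2k+1)}2$. For $N>2M$ let

$$\|f-g\|_N^2:=\sum_{k=-N}^{N-1}|f(t_k)-g(t_k)|^2,\qquad E_M:=\inf_g\|f-g\|_N .$$

By symmetry, only the $N$ samples with $k\ge0$ matter for (1.2). Sums with the same samples are identified. We ask three questions.

1. Does the *best* sum (1.2) have real frequencies inside the band, although no such constraint is imposed?
2. Is it unique, and how can it be recognized?
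3. How many terms are needed before these properties hold?

The questions come from an experiment of Derevianko, Plonka and Razavi [9]. They developed ESPRIT and ESPIRA algorithms for cosine sums and applied them to a multiple of $J_3(t)/t$ on $[0,126]$. The 25 computed frequencies were real and lay in the band $[0,1]$. A similar observation had been made by Cuyt, Lee and Wu [7]. We want to know whether such behavior belongs to the approximation problem itself, independently of the algorithm.

Results of this type are classical in the presence of total positivity. This includes exponential sums for completely monotone functions [6, 12] and optimal quadrature for totally positive kernels [4, 13]. Best $L^2$ rational approximants to Markov functions are unique under a restriction on the support [2], or for regular densities and large degree [3]. Our problem is an optimal quadrature problem for the Dirichlet kernel. This kernel changes sign on $I\times I$ as soon as $2N\alpha>\pi$, so that these theories do not apply.

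For band-limited functions, accurate sums with real frequencies have been constructed from Toeplitz eigenvectors [5] and from prolate functions [17]. Recent constructions by Gaussian quadrature for other functions can be found in [14]. None of these constructions describes the minimizer. We are not aware of an earlier answer to Question 1 or 2 on long intervals.

Our conditions involve the largest constant $\delta>0$ such that

$$\int_I|U|\,d|\mu|\ \ge\ \delta\int_I|U|\,dm,\qquad dm:=\frac{d\theta}{2\pi}, \tag{1.3}$$

holds for all real-valued $U(\theta)=\sum_{k=-N}^{N-1}u_ke^{i(k+1/2)\theta}$. If $d\mu=w\,dm$, then $\delta\ge\inf_I|w|$. Densities with zeros are covered by Lemma 5.1.

In Section 2 we answer Question 1 affirmatively whenever $E_M<\delta/\sqrt{2N}$, and we give a weaker result for signed measures. In Section 3 we answer Question 2 for log-concave densities if $E_M\le\delta/(200N^{5/2})$. Section 4 uses the rational structure of DCT data found in [9] to bound $E_M$. In Section 5 we deduce that, for $J_\nu(t)/t^\nu$ with $\nu>-\frac12$, it suffices to exceed the Nyquist length $\frac{N\alpha}{2\pi}$ by $O(\log^2N)$ terms.

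Three of our tools have predecessors. Locating zeros by exchanging factors of a trigonometric polynomial is familiar from Toeplitz eigenpolynomials, cf. [16]. Proving uniqueness by showing that all critical points are local minima is the strategy of [1, 2]. The use of log-concavity for the row sums of a Hessian goes back to Fleischer's work on quantizers [10]. The new ingredients are the functional (2.3) and Lemma 3.2, which show that a small error can replace total positivity.

We use the following notation. For $d\in\frac12\mathbb N_0$, let $\mathcal T_d^{\mathbb C}$ be the span of $e^{ik\theta}$, $k=-d,-d+1,\dots,d$, and let $\mathcal T_d$ consist of its real-valued elements. These functions are homogeneous polynomials of degree $2d$ in $\cos\frac\theta2$ and $\sin\frac\theta2$, so they split into $2d$ factors from $\mathcal T^{\mathbb C}_{1/2}$. A zero $y$ corresponds to the factor $\chi_y(\theta):=\sin\frac{\theta-y}2$. We write $\langle U,V\rangle=\int_{-\pi}^{\pi}UV\,dm$, and $\|\cdot\|$ is the norm of $L^2(m)$. The words "outside $I$" refer to $[-\pi,\pi]\setminus I$. Finally,

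$$n:=2M,\qquad D:=N-\tfrac12,\qquad r:=D-n .$$

## 2 Real frequencies of best cosine sums

### 2.1 A functional on non-negative trigonometric polynomials

The Cauchy–Schwarz inequality gives

$$\|U\|_\infty\le\sqrt{2N}\,\|U\|,\qquad U\in\mathcal T_d^{\mathbb C},\ d\le D. \tag{2.1}$$

Every sum (1.2) is an exponential sum $g(t)=\sum_{j=1}^nc_je^{i\theta_jt/h}$ with nodes $\pm h\phi_j$. For an arbitrary exponential sum with $c_j,\theta_j\in\mathbb C$, we define the *residual polynomial*

$$F_g(\theta):=\sum_{k=-N}^{N-1}\big(f(t_k)-g(t_k)\big)e^{-i(k+1/2)\theta}.$$

Then $\|F_g\|=\|f-g\|_N$ and

$$\int U\,d\mu-\langle U,F_g\rangle=\sum_{j=1}^nc_jU(\theta_j),\qquad U\in\mathcal T_D. \tag{2.2}$$

Let $\mathcal K:=\{G\in\mathcal T_r: G\ge0\text{ on }I\}$. For $Q\in\mathcal T_n\setminus\{0\}$ we put

$$\Phi(Q):=\max_{G\in\mathcal K}\Big(2\int QG\,d\mu-\|QG\|^2\Big). \tag{2.3}$$

This is a strongly concave quadratic problem on a fixed closed convex cone. Hence its maximizer $G_Q$ is unique and locally Lipschitz in $Q$. With $d\sigma_Q:=d\mu-QG_Q\,dm$, the maximizer is characterized by

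$$\int QG\,d\sigma_Q\le0\quad\text{for all }G\in\mathcal K,\quad\text{with equality for }G=G_Q. \tag{2.4}$$

It follows that $\Phi(Q)=\|QG_Q\|^2$, and that $\Phi(Q)^{1/2}$ is the smallest $\varepsilon\ge0$ with

$$\int QG\,d\mu\le\varepsilon\|QG\|\quad\text{for all }G\in\mathcal K. \tag{2.5}$$

We have $\Phi(cQ)=\Phi(Q)$ for $c>0$. By the envelope theorem, $\Phi$ has the locally Lipschitz derivative

$$\Phi'(Q)R=2\int RG_Q\,d\sigma_Q,\qquad R\in\mathcal T_n. \tag{2.6}$$

We consider $\Phi$ on the compact convex set

$$\Delta:=\Big\{Q\in\mathcal T_n:\ Q\ge0\text{ on }\mathbb R,\ \int Q\,dm=1\Big\}.$$

A point $Q\in\Delta$ is called *critical* if $\Phi'(Q)(R-Q)\ge0$ for all $R\in\Delta$. Since $\Phi'(Q)Q=0$, this means that (2.6) is non-negative for all non-negative $R\in\mathcal T_n$.

**Lemma 2.1.** *For an exponential sum $g$ with nodes $\theta_1,\dots,\theta_n\in\mathbb C$, let $Q_g\in\Delta$ be the normalized product $\prod_j\chi_{\theta_j}\chi_{\bar\theta_j}$. Then $\Phi(Q_g)\le\|f-g\|_N^2$. For the nodes $\pm h\phi_j$ of a cosine sum, $Q_g$ is even.*

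*Proof.* For $G\in\mathcal K$, the function $U=Q_gG$ vanishes at all nodes. Thus (2.2) gives $\int U\,d\mu=\langle U,F_g\rangle\le\|F_g\|\,\|U\|$, and (2.5) applies. The last assertion is clear. ∎

### 2.2 Critical points and best approximations

We now show that the lower bound of Lemma 2.1 is attained at every critical point with a small value. We will repeatedly use

$$u(\theta):=\sin\frac{\alpha+\theta}2,\qquad v(\theta):=\sin\frac{\alpha-\theta}2 .$$

These functions form a basis of $\mathcal T_{1/2}$ and are non-negative on $I$. Their product $uv=\frac12(\cos\theta-\cos\alpha)$ is negative outside $I$.

**Theorem 2.2.** *Let $Q\in\Delta$ be critical with $\Phi(Q)<\delta^2/(2N)$. Then $Q$ has $n$ distinct double zeros $\theta_j\in(-\alpha,\alpha)$, and $G_Q>0$ on $I$. There are $c_j>0$ such that $g(t)=\sum_jc_je^{i\theta_jt/h}$ satisfies*

$$F_g=QG_Q,\qquad \|f-g\|_N^2=\Phi(Q).$$

*If $Q$ is even, then $g$ is a cosine sum with $M$ distinct frequencies in $(0,\Omega)$ and positive coefficients.*

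*Proof.* 1. Write $G=G_Q$, $F=QG$ and $\sigma=\sigma_Q$. Testing (2.5) with $\cos^{2r}\frac\theta2$ shows that $\Phi(Q)>0$, so $G\ne0$. By (2.1) we have $\|F\|_\infty<\delta$. Let $U\in\mathcal T_D\setminus\{0\}$ satisfy $U\ge0$ on $I$ and $UF\le0$ outside $I$. Then (1.3) yields

$$\int U\,d\sigma\ \ge\ \int_IU\,(\delta-F)\,dm\ >\ 0. \tag{2.7}$$

2\. The functional $R\mapsto\int RG\,d\sigma$ is non-negative on the non-negative elements of $\mathcal T_n$. By the Carathéodory–Toeplitz theorem, it is represented by a positive measure $\lambda$ on the circle. Since $\int Q\,d\lambda=0$, this measure is carried by the real zeros of $Q$.

By the Fejér–Riesz theorem, $Q=\rho_1\cdots\rho_n$ with non-negative $\rho_j\in\mathcal T_1$, where constant factors are allowed. The function $U=uv\,(Q/\rho_j)\,G$ is non-negative on $I$, and

$$UF=uv\,\rho_j\,(Q/\rho_j)^2G^2\le0\quad\text{outside }I .$$

Hence (2.7) gives $\int uv\,(Q/\rho_j)\,d\lambda>0$. Therefore $\lambda$ has an atom $\theta_j$ at which $uv>0$ and $Q/\rho_j\neq0$. This point lies in $(-\alpha,\alpha)$, and it is a zero of $\rho_j$ but of no other factor. Thus $\theta_1,\dots,\theta_n$ are distinct, they are all the zeros of $Q$, and each has a mass $\lambda_j>0$.

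3\. Suppose that $G(y)=0$ for some $y\in I$. If $y$ is an interior point, then the zero is at least double, and we put $\tilde G=uvG/\chi_y^2$. For $y=\alpha$ we put $\tilde G=uG/v$, and for $y=-\alpha$ we put $\tilde G=vG/u$. In each case $\tilde G\in\mathcal K\setminus\{0\}$ and $\tilde GG\le0$ outside $I$. Then (2.7) for $U=Q\tilde G$ contradicts (2.4).

So $G>0$ on $I$. In particular, $G$ is an interior point of $\mathcal K$, and (2.4) implies that $\sigma$ annihilates $Q\mathcal T_r$.

4\. Let $U\in\mathcal T_D$. By Hermite interpolation there is $R\in\mathcal T_n$ such that $U-RG$ has double zeros at all $\theta_j$. Then $U-RG\in Q\mathcal T_r$, and

$$\int U\,d\sigma=\sum_{j=1}^n\lambda_jR(\theta_j)=\sum_{j=1}^nc_jU(\theta_j),\qquad c_j:=\frac{\lambda_j}{G(\theta_j)}>0. \tag{2.8}$$

Comparison with (2.2) gives $F_g=F$.

If $Q$ is even, then $G$ is even by uniqueness, and so is $\sigma$. The nodes and weights in (2.8) are therefore symmetric. Since $n$ is even, $0$ is not a node. ∎

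**Theorem 2.3.** *Let $f$ be as in (1.1) with a positive measure $\mu$, let $N>2M$, and assume that*

$$E_M<\frac{\delta}{\sqrt{2N}} .$$

*Then a best approximation among all complex cosine sums (1.2) exists. Every best approximation has $M$ distinct frequencies in $(0,\Omega)$ and positive coefficients.*

*Proof.* Let $Q$ minimize $\Phi$ over the even elements of $\Delta$. Lemma 2.1 gives $\Phi(Q)\le E_M^2$. Since $G_Q$ and $\sigma_Q$ are even, (2.6) depends only on the even part of $R$. Hence $Q$ is critical in $\Delta$. Theorem 2.2 provides a cosine sum of the asserted form with squared error $\Phi(Q)$. Thus $\Phi(Q)=E_M^2$, and this sum is a best approximation.

Now let $\tilde g$ be any best approximation. By Lemma 2.1, $Q_{\tilde g}$ also minimizes $\Phi$ over the even elements of $\Delta$. Let $g$ be the best approximation obtained from $Q_{\tilde g}$ as above. The nodes of $\tilde g$ and $g$ agree modulo $2\pi$. Their sample vectors are therefore orthogonal projections of the data onto the same subspace, and they coincide. ∎

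**Remark 2.4.** Positivity of $\mu$ and a small error alone do not suffice. Define the polynomials $V_k$ by $V_k(\cos\theta)=\cos((k+\frac12)\theta)/\cos\frac\theta2$. Then

$$g(t_k)=\sum_{j=1}^M\beta_jV_k(x_j),\qquad x_j=\cos(h\phi_j),\quad\beta_j=\gamma_j\cos\frac{h\phi_j}2, \tag{2.9}$$

and $\phi_j$ is real if and only if $x_j\in[-1,1]$.

Take $M=1$ and $f(t_k)=1+\varepsilon\cos\frac{(2k+1)\pi}N$ with small $\varepsilon>0$. The first two samples force the best $(\beta_1,x_1)$ to be close to $(1,1)$. We have $V_k(1)=1$ and $V_k'(1)=k(k+1)$. The perturbation has mean zero, and

$$\sum_{k=0}^{N-1}k(k+1)\cos\frac{(2k+1)\pi}N=\frac{N\cos(\pi/N)}{2\sin^2(\pi/N)}>0 .$$

Linearization gives $x_1=1+c\varepsilon+O(\varepsilon^2)$ with $c>0$, so the best frequency is imaginary. This persists if a sufficiently small multiple of $m|_I$ is added to $\mu$.

### 2.3 Spectral measures with sign changes

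A related argument applies to signed measures and to local minima. We say that a real even measure $\mu$ has *at most $s$ sign changes* if $d\mu=p(\cos\theta)\,d\mu_+$, where $\mu_+\ge0$ and $p$ is a real polynomial of degree at most $s$ with all zeros in $(\cos\alpha,1)$.

**Theorem 2.5.** *Let $\mu$ have at most $s$ sign changes. Let $g$ be as in (2.9), with real samples, distinct $x_j$ and $\beta_j\ne0$. Assume that its parameters $(\beta_j,x_j)$ locally minimize the error among sums with real samples, and that $\|f-g\|_N<\delta/\sqrt{2N}$. Then at most $s$ of the frequencies $\phi_j$ are not real.*

*Proof.* Since $N>2M$, the samples determine the pairs $(\beta_j,x_j)$. These pairs are therefore closed under conjugation, and $q(x)=\prod_j(x-x_j)$ is real. With $x=\cos\theta$ we have

$$F_g(\theta)=2\cos\tfrac\theta2\;P(x),\qquad P=\sum_{k=0}^{N-1}\big(f(t_k)-g(t_k)\big)V_k .$$

Variation of $\beta_j$ and $x_j$, in conjugate pairs where necessary, gives $P(x_j)=P'(x_j)=0$. Thus $q^2$ divides $P$. If $F_g=0$, we use $P:=q^2$ in what follows.

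Let $q_0$ be the monic factor of $q$ whose zeros lie outside $[-1,1]$, and suppose that $\deg q_0>s$. Let $q_1$ be the monic polynomial with simple zeros at the sign changes of $P$ in $(\cos\alpha,1)$. For $\iota\in\{0,1\}$, the function

$$U(\theta)=\pm\cos\tfrac\theta2\;\frac{(x-\cos\alpha)^\iota\,p(x)P(x)}{q_0(x)q_1(x)}$$

belongs to $\mathcal T_D\setminus\{0\}$ and vanishes at all nodes of $g$. Choose the sign so that $U\,d\mu=|U|\,d|\mu|$. Outside $I$, the product $UF_g$ does not change sign, and we choose $\iota$ so that it is non-positive there. Then (2.2), (1.3) and (2.1) give the contradiction

$$0=\int U\,d\mu-\langle U,F_g\rangle\ge\big(\delta-\|F_g\|_\infty\big)\int_I|U|\,dm>0. \qquad∎$$

## 3 Uniqueness for log-concave densities

In this section $\mu$ is positive again, and

$$\tau:=\frac{\delta}{200\,N^{5/2}} .$$

### 3.1 Signs of the Hermite fundamental polynomials

If $\Phi(Q)$ is small, then all multiples of $Q$ in $\mathcal T_D^{\mathbb C}$ are concentrated outside the band.

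**Lemma 3.1.** *Let $Q\in\Delta$ and $\kappa:=\sqrt{2N\Phi(Q)}/\delta<1$. Then every $U\in Q\mathcal T_r^{\mathbb C}$ satisfies*

$$\int_I|U|^2dm\le\kappa\|U\|^2,\qquad \sqrt{2N}\int_I|U|\,dm\le\frac{\kappa}{\sqrt{1-\kappa}}\,\|U\| .$$

*Proof.* Write $U=Q\prod_{k=1}^{2r}(a_ku+b_kv)$ with complex $a_k,b_k$, and put

$$V:=Q\prod_{k=1}^{2r}\big(|a_k|u+|b_k|v\big)\in Q\mathcal K .$$

On $I$ we have $|U|\le V$. Outside $I$ we have $|V|\le|U|$, because $u$ and $v$ have opposite signs there. From (1.3) and (2.5) we obtain $\sqrt{2N}\int_IV\,dm\le\kappa\|V\|$, and then (2.1) gives $\int_IV^2dm\le\kappa\|V\|^2$. Hence

$$(1-\kappa)\|V\|^2\le\int_{[-\pi,\pi]\setminus I}|U|^2\,dm .$$

Both assertions follow from these three inequalities. ∎

**Lemma 3.2.** *Let $Q\in\Delta$ with $\Phi(Q)\le2\tau^2$, and let $y,z\in I$. If $W\in\mathcal T_{D-1/2}\setminus\{0\}$ and $\chi_y\chi_zW\in Q\mathcal T_{r+1/2}$, then*

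$$\int\chi_y\chi_zW^2\,dm>0 .$$

*Proof.* 1. For any real $a,b$, the set where $\min(|\chi_a|,|\chi_b|)<\xi$ has $m$-measure at most $2\xi$. Using $|\chi_a\chi_b|\ge\min(\chi_a^2,\chi_b^2)$ and (2.1), we find for $X\in\mathcal T^{\mathbb C}_d$, $d\le D$, that

$$\int|\chi_a\chi_b|\,|X|^2dm\ \ge\ \|X\|^2\int_0^{1/(4N)}2\xi\,(1-4N\xi)\,d\xi=\frac{\|X\|^2}{48N^2}. \tag{3.1}$$

2\. Put $Y=\chi_y\chi_zW$ and $Z=\int|\chi_y\chi_z|W^2dm>0$. Splitting off one factor of $Y/Q$, we write $Y=\psi U$ with $U\in Q\mathcal T_r^{\mathbb C}$, $\psi\in\mathcal T_{1/2}^{\mathbb C}$ and $\|\psi\|_\infty=1$. If $a$ is a minimum point of $|\psi|^2\in\mathcal T_1$, then $|\psi|^2\ge\chi_a^2$. Thus (3.1) gives

$$\|U\|^2\le48N^2\|Y\|^2\le48N^2Z,\qquad\|W\|^2\le48N^2Z .$$

In Lemma 3.1 we have $\kappa\le1/(100N^2)$. Therefore

$$\int_I|\chi_y\chi_z|W^2dm\le\sqrt{2N}\,\|W\|\int_I|U|\,dm\le\frac{48N^2\kappa}{\sqrt{1-\kappa}}\,Z<\frac Z2 .$$

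Since $\chi_y\chi_z>0$ outside $I$, the assertion follows. ∎

Now let $Q$ be critical with $\Phi(Q)\le2\tau^2$. Let $\theta_1,\dots,\theta_n$ be its zeros from Theorem 2.2, and write $\chi_j:=\chi_{\theta_j}$. The space $Q\mathcal T_r$ consists of all elements of $\mathcal T_D$ with double zeros at these points, and it has codimension $2n$. Hence there are unique $H_j\in\mathcal T_D$ with

$$H_j\perp Q\mathcal T_r,\qquad H_j(\theta_k)=0,\qquad H_j'(\theta_k)=\delta_{jk},\qquad k=1,\dots,n. \tag{3.2}$$

**Corollary 3.3.** *At every $\theta\in I\setminus\{\theta_1,\dots,\theta_n\}$, the value $H_j(\theta)$ is non-zero and has the sign of $\theta-\theta_j$. Moreover, $\langle H_j,H_k\rangle>0$ for all $j,k$.*

*Proof.* We have $\chi_jH_j=QA_j$ with $A_j\in\mathcal T_{r+1/2}$ and $A_j(\theta_j)>0$. Suppose that $A_j(y)=0$ for some $y\in I$. Then $W=H_j/\chi_y$ satisfies the assumptions of Lemma 3.2 with $z=\theta_j$. However, (3.2) gives

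$$\int\chi_j\chi_yW^2dm=\langle H_j,\,QA_j/\chi_y\rangle=0 .$$

Hence $A_j>0$ on $I$, which proves the first assertion.

For $k\ne j$ put $W=H_j/\chi_k$ and $c=A_j(\theta_k)/A_k(\theta_k)>0$. Then

$$\chi_jW-cH_k=Q\,\frac{A_j-cA_k}{\chi_k}\in Q\mathcal T_r .$$

By (3.2) and Lemma 3.2, we obtain $c\,\langle H_j,H_k\rangle=\int\chi_j\chi_kW^2dm>0$. ∎

### 3.2 The Hessian at a critical point

**Theorem 3.4.** *Let $d\mu=w\,dm$, where $w$ is positive and log-concave on $(-\alpha,\alpha)$. Then every critical point $Q\in\Delta$ with $\Phi(Q)\le2\tau^2$ is a strict local minimum of $\Phi$ on $\Delta$.*

*Proof.* 1. Let $\theta_j$, $c_j$ and $F=QG_Q$ be as in Theorem 2.2, and put $a_j:=F''(\theta_j)>0$. By the Fejér–Riesz theorem and continuity of zeros, every element of $\Delta$ near $Q$ is a positive multiple of

$$Q_{\vartheta,\eta}(\theta)=\prod_{j=1}^n\big(1-\cos(\theta-\vartheta_j)+\eta_j\big),$$

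with $\vartheta_j$ near $\theta_j$ and small $\eta_j\ge0$. Since $G_Q>0$ on $I$, the constraint in (2.3) is inactive nearby. Thus $\Phi$ is a smooth function of $(\vartheta,\eta)$.

At the critical point, (2.6) and (2.8) give $\partial\Phi/\partial\eta_j=2c_ja_j>0$. It therefore suffices to show that, for $\eta=0$, the gradient in $\vartheta$ vanishes and the Hessian is positive definite.

2\. Let $F_\vartheta$ be the optimal product in (2.3) for $Q_{\vartheta,0}$, and write $\partial_k=\partial/\partial\vartheta_k$. As the constraint is inactive, there are smooth functions $c_j(\vartheta)$, $b_j(\vartheta)$ with

$$\int U\,d\mu-\langle U,F_\vartheta\rangle=\sum_{j=1}^n\big(c_j(\vartheta)U(\vartheta_j)+b_j(\vartheta)U'(\vartheta_j)\big),\qquad U\in\mathcal T_D. \tag{3.3}$$

By (2.8), all $b_j$ vanish at the critical point. By (2.6), $\partial_j\Phi$ is twice the value of (3.3) at $U=-\cot\frac{\theta-\vartheta_j}2\,F_\vartheta$. This yields

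$$\partial_j\Phi=-2\,b_j(\vartheta)\,F_\vartheta''(\vartheta_j),$$

so the gradient vanishes.

From now on everything is evaluated at the critical point. Differentiating the identities $F_\vartheta(\vartheta_j)=F_\vartheta'(\vartheta_j)=0$ shows that $\partial_kF_\vartheta+a_kH_k\in Q\mathcal T_r$. Differentiating (3.3) for the fixed function $U=H_j$ then gives

$$a_k\langle H_j,H_k\rangle=c_j\delta_{jk}+\partial_kb_j .$$

Consequently,

$$\tfrac12\,\partial_j\partial_k\Phi=a_jc_j\delta_{jk}-a_ja_k\langle H_j,H_k\rangle. \tag{3.4}$$

By Corollary 3.3, the off-diagonal entries are negative.

3\. We compute the row sums of (3.4). Since $F'-\sum_ka_kH_k\in Q\mathcal T_r$, integration by parts and (2.8) for $U=H_j'$ give

$$\sum_{k=1}^na_k\langle H_j,H_k\rangle=\langle H_j,F'\rangle=-\langle H_j',F\rangle=c_j-\int H_j'\,d\mu .$$

Thus the $j$-th row sum equals $a_j\int H_j'\,d\mu$.

By (2.8) and (3.2) we have $\int H_j\,d\mu=\langle H_j,F\rangle=0$. Choose $\zeta\in\mathbb R$ such that the log-concave function $\tilde w=e^{-\zeta\theta}w$ is maximal at $\theta_j$. For $0<y<\tilde w(\theta_j)$, the set $\{\tilde w>y\}$ is an interval $(\xi_y^-,\xi_y^+)\subset I$ containing $\theta_j$. Hence

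$$2\pi\int H_j'\,d\mu=\int_I\big(e^{\zeta\theta}H_j\big)'\,\tilde w\,d\theta=\int_0^{\tilde w(\theta_j)}\Big[e^{\zeta\theta}H_j(\theta)\Big]_{\xi_y^-}^{\xi_y^+}\,dy .$$

The last integrand is non-negative by Corollary 3.3. It is positive for small $y$, since $\xi_y^+$ then exceeds all nodes. So the symmetric matrix (3.4) has negative off-diagonal entries and positive row sums. It is strictly diagonally dominant with positive diagonal, and thus positive definite. ∎

### 3.3 Uniqueness and characterization

**Theorem 3.5.** *Let $f$ be as in (1.1) with $d\mu=w\,dm$, where $w$ is positive and log-concave on $(-\alpha,\alpha)$. Let $N>2M$ and*

$$E_M\le\tau=\frac{\delta}{200N^{5/2}} .$$

*Then the best complex cosine sum $g^*$ of length $M$ is unique. It is also the unique best approximation among all complex exponential sums of length $2M$.*

*Further, let $g$ be a cosine sum with $M$ distinct frequencies $\phi_j\in(0,\Omega)$, positive coefficients and $\|f-g\|_N\le\tau$. Then $g=g^*$ if and only if*

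$$F_g\ge0\ \text{ on }I\qquad\text{and}\qquad F_g(h\phi_j)=0,\quad j=1,\dots,M. \tag{3.5}$$

*Proof.* 1. Suppose that $Q_0\ne Q_1$ are critical points with values at most $\tau^2$. Let $Q_t=(1-t)Q_0+tQ_1$ for $0\le t\le1$, and let $G\in\mathcal K$. Since $\langle Q_0G,Q_1G\rangle\ge0$, we obtain from (2.5)

$$\int Q_tG\,d\mu\le\tau\big((1-t)\|Q_0G\|+t\|Q_1G\|\big)\le\sqrt2\,\tau\,\|Q_tG\| .$$

Thus $\Phi\le2\tau^2$ on the segment between $Q_0$ and $Q_1$.

The compact connected subsets of $\Delta$ containing $Q_0$ and $Q_1$ form a compact family in the Hausdorff metric. Choose a member $\Gamma$ for which $c:=\max_\Gamma\Phi$ is minimal. Then $c\le2\tau^2$. No point of $\Gamma$ with value $c$ is critical, since by Theorem 3.4 it would be isolated in $\Gamma$.

Let $C>0$ be a Lipschitz constant of $\nabla\Phi$ on $\Delta$, and let $T(Q)$ be the nearest point in $\Delta$ to $Q-C^{-1}\nabla\Phi(Q)$. The map $T$ is continuous, its fixed points are exactly the critical points, and

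$$\Phi(T(Q))\le\Phi(Q)-\tfrac C2\|T(Q)-Q\|^2 .$$

Hence $T(\Gamma)$ is compact and connected, contains $Q_0$ and $Q_1$, and satisfies $\max_{T(\Gamma)}\Phi<c$. This is a contradiction, so there is at most one critical point with value at most $\tau^2$.

2\. The even minimizer $Q^*$ from the proof of Theorem 2.3 is such a critical point, with $\Phi(Q^*)=E_M^2$. Every minimizer of $\Phi$ on $\Delta$ is critical as well, so $Q^*$ is the only one. Let $g^*$ be the corresponding cosine sum.

If an exponential sum $\tilde g$ of length $2M$ has error at most $E_M$, then $Q_{\tilde g}=Q^*$ by Lemma 2.1. As in Theorem 2.3, it follows that $\tilde g=g^*$.

3\. The sum $g^*$ satisfies (3.5) by Theorem 2.2. Conversely, (3.5) implies $F_g=Q_gG$ with some $G\in\mathcal K$. By (2.2), the measure $d\mu-F_g\,dm$ annihilates $Q_g\mathcal T_r$, so $G=G_{Q_g}$. For non-negative $R\in\mathcal T_n$, the same identity gives

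$$\Phi'(Q_g)R=2\sum_{j=1}^nc_jR(\theta_j)G(\theta_j)\ge0 .$$

Thus $Q_g$ is critical, with value $\|F_g\|^2\le\tau^2$. Therefore $Q_g=Q^*$ and $\|f-g\|_N=E_M$. ∎

## 4 Rational interpolation of DCT data

It remains to find out for which $M$ the error is small enough. Let $z_k=\cos\frac{\pi k}N$ for $k=0,\dots,N-1$, and let $x=\cos\theta$. With $\epsilon_0=2$ and $\epsilon_k=1$ otherwise, the summation formula behind ESPIRA [9, Section 3.1] reads

$$\Lambda_k(\theta):=\frac2{N\epsilon_k}\sum_{\ell=0}^{N-1}\cos\frac{(2\ell+1)\theta}2\,\cos\frac{(2\ell+1)k\pi}{2N}=\frac{2(-1)^k}{N\epsilon_k}\cos\frac{\pi k}{2N}\;\frac{\sin(N\theta)\sin\frac\theta2}{z_k-x}. \tag{4.1}$$

The DCT-II coefficients of $(f(t_\ell))_{\ell=0}^{N-1}$ are $\hat f_k=\frac{N\epsilon_k}2\int\Lambda_k\,d\mu$. We have $|\Lambda_k|\le2$ and $\Lambda_k(\frac{\pi\ell}N)=\delta_{k\ell}$. Moreover, $\Lambda_k$ is $\cos\frac\theta2$ times a polynomial of degree $N-1$ in $x$.

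By (4.1), matching DCT coefficients is a rational interpolation problem for a Cauchy transform. For positive measures and points off the support, such problems lead to Gaussian quadrature [11], see also [8] for the AAA algorithm. Here the measure contains the oscillating factor $\sin(N\theta)$. The oscillation cancels if all DCT points inside the band are interpolated.

**Theorem 4.1.** *Let $f$ be as in (1.1) with a positive measure $\mu$, and let $M_0:=\lceil\frac{N\alpha}{2\pi}\rceil\le M<\frac N2$. Let $S\subset\{0,\dots,N-1\}$ have $2M$ elements and contain $0,\dots,2M_0-1$. Then there is a cosine sum $g$ with $M$ distinct frequencies in $(0,\Omega)$ and positive coefficients such that $\hat g_k=\hat f_k$ for all $k\in S$. For a suitable $S$, depending only on $N$, $M$ and $M_0$,*

$$E_M\le\|f-g\|_N\le7N^3f(0)\exp\Big(-\frac{M-M_0}{4\log_2N}\Big). \tag{4.2}$$

*Proof.* 1. The functions $\Lambda_k$, $k\in S$, span the space of all

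$$\cos\tfrac\theta2\;\omega(x)\,p(x),\qquad \omega(x):=\prod_{k\notin S}(x-z_k),\quad\deg p<2M .$$

Since $z_k\le\cos\alpha$ for $k\notin S$, we have $\omega>0$ on $(\cos\alpha,1]$. Consider the positive measure $\cos\frac\theta2\,\omega(x)\,d\mu$ in the variable $x$. Its $M$-point Gaussian rule has nodes $x_j=\cos(h\phi_j)\in(\cos\alpha,1)$ and positive weights. Dividing the weights by $\cos\frac{h\phi_j}2\,\omega(x_j)$ gives the coefficients $\gamma_j>0$ of the required sum. We denote its even spectral measure by $\mu_g$.

2\. Fix $\ell\notin S$ and put $e_\ell=\int\Lambda_\ell\,d(\mu-\mu_g)$. For a real polynomial $p$ of degree at most $M$ with $p(z_\ell)\ne0$, let

$$R(x)=\frac{p(x)^2}{\prod_{k\in S}(x-z_k)},\qquad U_p=\frac{\Lambda_\ell\,R}{R(z_\ell)} .$$

The difference $U_p-\Lambda_\ell$ lies in the space of step 1, so $e_\ell=\int U_p\,d(\mu-\mu_g)$. On $I$, the function $U_p$ has a constant sign which does not depend on $p$. Hence $\int|U_p|\,d(\mu-\mu_g)$ does not depend on $p$ either. The choice $p=\prod_j(x-x_j)$ shows that this integral is non-negative, so it equals $|e_\ell|$. As in the Chebyshev–Markov–Stieltjes inequalities, we conclude that for every admissible $p$

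$$|e_\ell|\le\int|U_p|\,d\mu\le f(0)\,\frac{\max_I|\Lambda_\ell R|}{|R(z_\ell)|}. \tag{4.3}$$

We now construct $R$ as a product.

3\. For the first $2M_0$ indices we take

$$R_*(x)=\frac{\prod_{i<M_0}(x-z_{2i})^2}{\prod_{k<2M_0}(x-z_k)}=\prod_{i=0}^{M_0-1}\frac{x-z_{2i}}{x-z_{2i+1}}=1-\sum_{i=0}^{M_0-1}\frac{a_i}{x-z_{2i+1}} .$$

Then $R_*(z_\ell)\ge1$. Since zeros and poles interlace, we have $a_i>0$ and $\sum_ia_i=\sum_i(z_{2i}-z_{2i+1})\le2$. For $1\le k<\ell$, formula (4.1) gives

$$\frac{\Lambda_\ell}{x-z_k}=\frac{\Lambda_\ell-b\Lambda_k}{z_\ell-z_k}\qquad\text{with a constant }|b|\le1 .$$

As $z_k-z_\ell\ge2/N^2$, we obtain $|\Lambda_\ell R_*|\le2+4N^2\le5N^2$.

4\. We write the remaining indices as $2M_0+i$ and call $i$ the offset. Put $y=x-z_{2M_0}$ and

$$d_i=z_{2M_0}-z_{2M_0+i}=2\sin\Big(\frac{2M_0\pi}N+\frac{i\pi}{2N}\Big)\sin\frac{i\pi}{2N} .$$

Both sine factors are non-negative and concave in $i$, so $d_i/i^2$ is non-increasing.

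We complete $S$ by $M-M_0$ pairs of offsets $\{i,i+1\}$ with $i$ even. For each pair we use the factor

$$R_i(x)=\frac{\big(y-\sqrt{d_id_{i+1}}\big)^2}{(y+d_i)(y+d_{i+1})} .$$

On $I$ we have $y\ge0$ and thus $0\le R_i\le1$. Let $\ell'=\ell-2M_0$. At $y=-d_{\ell'}$ the denominator is positive and at most the numerator, so $R_i(z_\ell)\ge1$. If moreover $\ell'/4\le i<\ell'-1$, then $d_{\ell'}\le16d_i$, and

$$R_i(z_\ell)\ge\Big(\frac{d_{\ell'}+d_i}{d_{\ell'}-d_i}\Big)^2\ge\Big(\frac{17}{15}\Big)^2>e^{1/4}. \tag{4.4}$$

Let $L=\lfloor(M-M_0)/\log_2N\rfloor$. If $L\ge1$, we select all offsets in the blocks $[0,2L)$ and $[2^jL,2^jL+2L)$, where $j\ge1$ and $2^{j+1}L\le N-2M_0$. These are at most $\log_2N$ blocks of $L$ pairs each. The block $j=1$ occurs, because $N-2M_0>2(M-M_0)\ge4L$. Any further pairs are chosen arbitrarily, as are all pairs if $L=0$.

For $L\ge1$, every unselected offset satisfies $2^{j+1}L\le\ell'<2^{j+2}L$ for some $j\ge1$. The $j$-th block has then been selected, and its $L$ pairs satisfy (4.4). With $R=R_*\prod_iR_i$, estimate (4.3) gives in all cases

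$$|e_\ell|\le5N^2f(0)\,e^{-L/4} .$$

Finally, orthogonality of the DCT yields $\|f-g\|_N^2=N\sum_{\ell\notin S}e_\ell^2$. Since $5e^{1/4}<7$, we obtain (4.2). ∎

**Remark 4.2.** The leading term $\frac{N\alpha}{2\pi}$ is necessary for errors of the size considered here. If $E_M\le\delta/(2\sqrt{2N})$, then Lemma 3.1 provides a subspace of codimension $4M$ in $\mathcal T_D$ on which $\int_IU^2dm\le\frac12\|U\|^2$. For fixed $\alpha$ and $N\to\infty$, the quadratic form $\int_IU^2dm$ on $\mathcal T_D$ has $(\frac{2\alpha}\pi+o(1))N$ eigenvalues above $\frac12$, see [15]. Hence $M\ge(\frac\alpha{2\pi}-o(1))N$.

## 5 Application to Bessel functions

The spectral densities of Bessel functions may have zeros, so we first estimate $\delta$.

**Lemma 5.1.** *Let $d\mu=w\,dm$ with real $w$. If the set $\{\theta\in I:|w(\theta)|<\eta\}$ has length at most $\alpha/(192N^2)$, then $\delta\ge\eta/2$.*

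*Proof.* Let $U\in\mathcal T_D$ with $\max_I|U|=1$. Its even and odd parts are polynomials of degree less than $2N$ in $\cos\frac\theta2$ and $\sin\frac\theta2$, respectively. Markov's inequality for these two polynomials gives

$$\max_I|U'|\le4N^2\cot\frac\alpha4+\frac{2N^2}{\sin(\alpha/2)}\le\frac{24N^2}\alpha .$$

Thus $|U|\ge\frac12$ on a subinterval of length $\alpha/(48N^2)$, and $\int_I|U|\,d\theta\ge\alpha/(96N^2)$. The set $\{|w|<\eta\}$ carries at most half of this integral. ∎

**Corollary 5.2.** *For every $\nu>-\frac12$ there is a constant $C_\nu$ with the following property. Let $f(t)=J_\nu(t)/t^\nu$, $0<h<\pi$ and $B=Nh$, and assume that*

$$\frac B{2\pi}+C_\nu\log^2N\ \le\ M\ <\ \frac N2 .$$

*Then a best least squares approximation among all complex cosine sums of length $M$ exists. Every such approximation has $M$ distinct frequencies in $(0,1)$ and positive coefficients. If $\nu\ge\frac12$, then it is unique, and all assertions of Theorem 3.5 hold.*

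*Proof.* By Poisson's integral, $f$ has the form (1.1) with $\Omega=1$, $\alpha=h$ and

$$w(\theta)=\frac{c_\nu}h\Big(1-\frac{\theta^2}{h^2}\Big)^{\nu-1/2},\qquad c_\nu>0 .$$

Lemma 5.1 gives $\delta\ge c_\nu'N^{-\max(2\nu-1,0)}$, where $c_\nu'>0$ does not depend on $h$. If $C_\nu$ is large enough, then (4.2) implies $E_M\le\tau$. Thus Theorem 2.3 applies. For $\nu\ge\frac12$ the density is log-concave, and Theorem 3.5 applies as well. ∎

In particular, the statement on real frequencies covers $J_0$, while uniqueness holds for $\sin(t)/t$ and $J_1(t)/t$.

**Example 5.3.** Up to scaling, the functions considered in [9] are

$$\frac{J_{2s+1}(t)}t=\frac{(-1)^s}{(2s+1)\pi}\int_{-1}^1\sin\big((2s+1)\arccos\phi\big)\cos(\phi t)\,d\phi .$$

The density has $s$ simple zeros in $(0,1)$ and vanishes like a square root at $\pm1$. For $0<h<\pi$, Lemma 5.1 gives $\delta\ge c_sN^{-2}$ with some $c_s>0$. Hence a local minimizer as in Theorem 2.5 with error below $c_sN^{-5/2}/\sqrt2$ has at most $s$ non-real frequencies.

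For $J_3(t)/t$ this leaves at most one exception. Since non-real poles come in conjugate pairs, all poles $\cos(h\phi_j)$ of the associated rational function are then real.

## 6 Conclusions

For band-limited positive definite functions, real frequencies inside the band are a property of the best least squares cosine sums as soon as $E_M<\delta/\sqrt{2N}$. For log-concave densities and $E_M\le\delta/(200N^{5/2})$, the best sum is unique, and (3.5) certifies global optimality in this non-convex problem. For $J_\nu(t)/t^\nu$ with $\nu>-\frac12$, rational interpolation of DCT data shows that both error bounds hold within $O(\log^2N)$ terms of the Nyquist length.

These results concern minimizers of the discrete least squares error and the interpolants of Theorem 4.1. They make no assertion about the maximum norm or about the output of ESPRIT and ESPIRA themselves. We have not proved uniqueness for $J_0$, whose density is not log-concave. For densities with sign changes, including the example $J_3(t)/t$ of [9], we bound the number of non-real frequencies but do not locate the real ones inside the band.
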